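# Limits of Cross-ADR Debiasing: Sharp Bounds on Signaling Cost Savings under Log-Concave Trial Evidence

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Bravo, Chen and Silberholz correct biased reports of a rare adverse drug reaction (ADR) using the bias measured on a common ADR. They estimate that this lowers expected signaling costs by 1.5–2.3%, and they suggest several common ADRs, richer priors and continuous monitoring as extensions. We ask how large the saving can become.

**Methodology/results:** Suppose biases are jointly normal with multiple correlation $\rho$, post-trial beliefs are log-concave, and errors incur a power loss with exponent $k$ and critical z-score $z$. We allow any number of common ADRs, and either discrete or continuous monitoring with both error costs discounted alike. We determine the exact supremum of the fraction of expected cost that debiasing saves. With $c=\sqrt{1-\rho^2}$, it is at most $1-c^{k+1}\exp\{-z^2(1-c)/(2+2c)\}$. The original two-period model already approaches the supremum. We then let the removable bias be non-normal, keeping the residual bias normal. In the two-period model, savings stay bounded away from 100% if and only if the removable bias has an exponential moment.

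**Managerial implications:** In the normal model, three numbers cap the percentage return on a debiasing project. When the removable bias is heavy-tailed, a small correlation does not rule out a large percentage return.

**Key words:** Health Care Management, Value of Information, Optimal Stopping.

## 1. Introduction

Regulators look for rare side effects in spontaneous reporting databases such as FAERS. These databases are large, but their selection and reporting biases do not shrink as reports accumulate. Bravo et al. (2026), henceforth BCS, offer a remedy. Clinical trials measure a drug's effect on a common ADR precisely, so the bias in the reports of that ADR can be read off. To the extent that biases are correlated across ADRs, this reveals part of the bias for a rare ADR. BCS show that this *cross-ADR* approach never costs more than a *single-ADR* benchmark when parameters are known, and they describe the directions in which its benefit moves.

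A regulator also needs to know how large the benefit can be. As a running example, take the setting of Figure 1 in BCS: a lump-sum loss, a critical z-score of 1.51 and a bias correlation of 0.2. The benefit there can spike when the trial result lies near the signaling boundary. One might hope that another trial result, a skewed prior or a well-timed sequence of reviews would turn this spike into a large saving. In our framework, none of them can save more than 3.2% of expected cost.

This does not follow from the size of the variance reduction. Error probabilities can respond exponentially to a change in variance, and we exhibit settings in which an arbitrarily small variance reduction removes almost all of the cost.

**Framework and contributions:** We extend the BCS model to log-concave post-trial beliefs, several common ADRs, and irreversible signaling over time with a common discount weight on both errors. Losses are monotone and log-concave on each side of zero, which includes power losses.

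- **Monitoring.** With normal biases, no monitoring schedule gives debiasing a larger relative benefit than a single review with unlimited reports (Proposition 1). As a consequence, the optimal signaling cost is log-concave in the noise variance.
- **The exact limit.** With normal biases, the supremum of the relative benefit over all log-concave beliefs reduces to a one-dimensional optimization (Proposition 2). We make it explicit for power losses (Theorem 1).
- **Non-normal bias.** For power losses, a similar bound holds when the removable bias is sub-Gaussian (Theorem 2). In the two-period model, some bound below 100% exists exactly when that bias has an exponential moment (Theorem 3).

## 2. Related Literature

Our work touches three streams of research.

The first combines experimental and observational evidence. Gerber et al. (2004) and Wu et al. (2026) study how knowledge of the bias distribution limits learning, and Athey et al. (2020) use a secondary outcome to correct a primary one. Correlation-based limits are known for statistical criteria. Andrews et al. (2020) show that auxiliary statistics reduce worst-case bias by a factor of the form $\sqrt{1-\rho^2}$. Dimitriou et al. (2026, Proposition 3.5) state a bound of $\rho^2$ on the relative reduction in posterior variance from data fusion. We bound the cost of a discrete, possibly sequential decision, where the answer also depends on cost asymmetry and on tails. BCS is the closest work and supplies our model. Their Theorem 1 gives the sign and shape of the benefit but does not bound its size.

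The second concerns the value of information in two-action problems (Raiffa and Schlaifer 1961). Bickel (2008) compares imperfect with perfect information under normal priors. Keppo et al. (2008) and Frazier and Powell (2010) study the marginal value of precision, and Perdomo (2024) values predictive accuracy in Gaussian allocation models. Our bounds are uniform over a nonparametric class of priors and over monitoring schedules. On the sequential side, monotonicity of Bayes tests is classical (Brown et al. 1979), and Lemma 1 is a version suited to our costs. Ekström and Vaicenavicius (2015) treat sequential sign testing under general priors.

Methodologically, we use the sign-change arguments of Karlin and Novikoff (1963). The idea that exponential functions are extremal among log-concave ones comes from the localization method of Kannan et al. (1995). Here the decision rule moves with the prior, and a fixed-point argument shows that untruncated exponentials suffice. Our heavy-tailed construction rests on the outlier rejection phenomenon of Dawid (1973) and O'Hagan (1979).

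## 3. Model

### 3.1. Statistical model

Let $\mu$ be the drug's effect on the rare ADR, and let $\pi$ be its density given the clinical trials. After $n$ reports, the observational estimate is

$$Y_n=\mu+U+\tau Z+\sigma W_n/n .$$

Here $\tau,\sigma>0$, $Z$ is standard normal, $W$ is a standard Brownian motion, and $\mu,U,Z,W$ are independent. The *removable bias* $U$ is revealed by the common ADRs. The *residual bias* $\tau Z$ is not.

In the **normal bias model**, the rare ADR's bias is centered, has standard deviation $\sigma_b$, and is jointly normal with the biases of any number of common ADRs. Let $\rho\in(0,1)$ be its multiple correlation with them. Regression gives

$$U\sim\mathcal N(0,\rho^2\sigma_b^2),\qquad \tau=c\sigma_b,\qquad c:=\sqrt{1-\rho^2}.$$

With one common ADR and normal $\pi$, this is the BCS model under their Assumptions 1 and 2, with $\rho=|\rho^{bO}|$.

**3.1.1. Structural assumptions.** A false signal costs $T_{\rm I}(\mu)$, which is nonincreasing, positive for $\mu<0$ and zero otherwise. A missed signal costs $T_{\rm II}(\mu)$, which is nondecreasing, positive for $\mu>0$ and zero otherwise. We maintain two assumptions throughout.

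**Assumption 1.** *The density $\pi$ is positive and log-concave on $\mathbb R$.*

**Assumption 2.** *Each loss is log-concave on the half-line where it is positive, and has finite mean under $\pi$.*

These cover the smoothed lump-sum loss of the BCS numerical study, which is proportional to $1-e^{-|\mu|}$ on each side. They also cover the **$\mu^k$-loss**, $k\ge0$, under which the two errors cost $M_{\rm I}|\mu|^k$ and $M_{\rm II}|\mu|^k$. Write $h=T_{\rm II}-T_{\rm I}$. The critical z-score of a $\mu^k$-loss is the root $z$ of $\mathbb E\,h(z+Z)=0$.

### 3.2. Decision framework

A *schedule* consists of a set of review times and a weight function. The set is either a finite subset of $(0,\infty)$ or all of $(0,\infty)$. The weight $w:[0,\infty)\to[0,1]$ is continuous and nonincreasing. The regulator signals at a stopping time $N$ taking values among the review times, or never signals, in which case $N=\infty$ and $w(\infty):=0$. The cost is

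$$w(N)\,T_{\rm I}(\mu)+\bigl(1-w(N)\bigr)\,T_{\rm II}(\mu). \tag{1}$$

With exponential $w$, a false signal is paid for when it is raised, harm accrues at a constant rate until a signal is raised, and both are discounted at the same rate. The **two-period model** of BCS has one review, at $n^O$, with $w(n^O)=1$.

### 3.3. Cross-ADR and single-ADR signaling approaches

Let $V_S$ be the infimum of the expectation of (1) for a regulator who observes $U$. Let $\tilde V_S\ge V_S$ be the infimum for one who knows only its distribution. Methods that measure $U$ with independent error, or estimate parameters from independent historical data, cost at least $V_S$. Our lower bounds therefore apply to them as well.

At approval, either regulator may label at expected cost $L_1>0$ or wait at expected cost $L_0\ge0$. Their total costs are $V_A=\min\{L_1,L_0+V_S\}$ and $\tilde V_A=\min\{L_1,L_0+\tilde V_S\}$. Hence

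$$V_A/\tilde V_A\ \ge\ V_S/\tilde V_S. \tag{2}$$

The *relative benefit* of debiasing is $1-V_A/\tilde V_A$.

Finally, the expected cost of signaling exactly when $\mu+\tau Z>y$ is

$$G_\tau(y)=\int\Bigl[T_{\rm II}(\mu)\Phi\Bigl(\frac{y-\mu}{\tau}\Bigr)+T_{\rm I}(\mu)\Phi\Bigl(\frac{\mu-y}{\tau}\Bigr)\Bigr]\pi(\mu)\,d\mu .$$

It has a unique minimizer $y_\tau$. The minimum $R(\tau)=G_\tau(y_\tau)$ is the optimal cost of one review with unlimited reports.

## 4. Analytical Results

We first remove the dependence on the schedule, then the dependence on the trial evidence, and finally relax normality. All proofs are in the Appendix.

### 4.1. Optimal policy

In terms of expected cost, optimal monitoring acts like a random threshold.

**Lemma 1.** *For each schedule and each $\sigma$, there is a family $\mathcal X$ of distributions on $[-\infty,\infty]$, closed under translation, with the following properties for every $\tau>0$.*

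1. *The optimal cost under an unobserved bias $\tau Z$ is $\inf_{X\in\mathcal X}\mathbb E\,G_\tau(X)$.*
2. *Under an unobserved bias $U+\tau Z$, each cost $\mathbb E\,G_\tau(X-U)$ with $X\in\mathcal X$ independent of $U$ is achievable.*

To compare policies we must therefore control the whole curve $G_\tau$. The next lemma is our main tool. It says that a differential relation fitted at the optimum holds everywhere as an inequality.

**Lemma 2.** *Let $\eta=G_\tau''(y_\tau)/R(\tau)$ and $v=-G_\tau'''(y_\tau)/G_\tau''(y_\tau)$. Then $\eta>0$ and*

$$G_\tau''(x)+vG_\tau'(x)\le\eta\,G_\tau(x)\quad\text{for all }x\in\mathbb R .$$

**Proposition 1.** *For every $x\in[-\infty,\infty]$, the ratio $G_\tau(y_\tau+x)/R(\tau)$ is nonincreasing in $\tau$. Consequently, in the normal bias model, every schedule and every $\sigma$ satisfy*

$$V_S/\tilde V_S\ \ge\ R(c\sigma_b)/R(\sigma_b).$$

The single-ADR regulator achieves this guarantee by imitation. It runs the cross-ADR policy on uncorrected reports, shifted by one constant that does not depend on the schedule.

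### 4.2. Maximum benefit of cross-ADR debiasing

Let $R_\lambda$ denote $R$ with $\pi(\mu)$ replaced by the improper prior $e^{\lambda\mu}$.

**Proposition 2.** *For $0<\tau_0<\tau_1$,*

$$\frac{R(\tau_0)}{R(\tau_1)}\ \ge\ \inf_{\lambda\in\mathbb R}\frac{R_\lambda(\tau_0)}{R_\lambda(\tau_1)} .$$

*The right side equals the infimum of the left side over normal densities $\pi$.*

For power losses the right side can be computed. Define

$$I(a)=\int_0^a t^k\phi(t-|z|)\,dt,\qquad \Gamma(c)=\inf_{a>0}\frac{I(ca)}{I(a)},\qquad \kappa=\sup_{a>0}\frac{aI'(a)}{I(a)} .$$

**Theorem 1.** *Consider the normal bias model with a $\mu^k$-loss, and fix $\sigma_b$ and $\rho$.*

1. *For every log-concave $\pi$, schedule, $\sigma$ and pair of approval costs, $V_A/\tilde V_A\ge\Gamma(c)$.*
2. *The infimum of $V_A/\tilde V_A$ equals $\Gamma(c)$, even within the two-period model with normal $\pi$.*
3. *With $\Lambda=\exp\{-z^2(1-c)/(2+2c)\}$,*
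$$c^{k+1}\Lambda\ \le\ \Gamma(c)\ \le\ c^{k}\Lambda .$$
*The lower bound is exact at $z=0$, and its ratio to $\Gamma(c)$ tends to one as $|z|\to\infty$.*
4. *As $\rho\to0$, $1-\Gamma(c)\sim\kappa\rho^2/2$, where $k+1\le\kappa\le k+1+z^2/4$.*

**Intuitive behaviors:** Additional common ADRs matter only through $\rho$. The maximum benefit is quadratic in a weak correlation, and it is $1-c^{k+1}$ when the two errors are equally costly. Unequal costs raise it, provided the trial evidence leans in the direction of $z$. This is the same sign condition as in the "tiebreaker effect" of BCS. Evidence that leans in neither direction gains nothing from cost asymmetry in the worst case.

**Corollary 1.** *In the normal bias model, suppose $\pi$ is maximal at $0$. Under every schedule and every cost ratio, the relative benefit is at most $1-c^{k+1}$ for a $\mu^k$-loss, and at most $\rho^2$ for the smoothed lump-sum loss. The first bound is sharp.*

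**Surprising or nuanced insights:** BCS find that the absolute benefit can rise and then fall as reports accumulate. Measured as a share of signaling cost, it never falls.

**Corollary 2.** *The function $\log R(\tau)$ is concave in $\tau^2$. Hence, in the two-period normal bias model, $1-V_S/\tilde V_S$ is nondecreasing in $n^O$.*

Theorem 1 does need a restriction on beliefs. If $\mu=\pm1$ with equal probability and each error costs 1, then $R(\tau)=\Phi(-1/\tau)$. In that case $R(c\sigma_b)/R(\sigma_b)\to0$ as $\sigma_b\to0$, for every $\rho>0$.

### 4.3. Non-normal removable bias

We now let $U$ have any distribution, keeping the residual bias normal. For light tails, a bound of the same kind holds.

**Theorem 2.** *Consider a $\mu^k$-loss, and suppose $\mathbb E\,e^{tU}\le e^{t^2r^2/2}$ for all $t\in\mathbb R$. For every log-concave $\pi$, schedule, $\sigma$ and pair of approval costs,*

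$$V_A/\tilde V_A\ \ge\ \exp\{-\kappa r^2/(2\tau^2)\}.$$

*The constant $\kappa$ cannot be reduced.*

By Hoeffding's lemma, this covers any centered $U$ confined to an interval of length $2r$. The next result shows that $r^2$ cannot be replaced by the variance of $U$.

**Theorem 3.** *Consider the two-period model with a $\mu^k$-loss. Fix $\tau$, $\sigma$, $n^O$ and the distribution of $U$.*

1. *If $\mathbb E\,e^{\varepsilon|U|}<\infty$ for some $\varepsilon>0$, the infimum of $V_S/\tilde V_S$ over log-concave $\pi$ is positive.*
2. *Otherwise the infimum is zero, even over normal $\pi$.*

For example, let the common ADR's bias equal $U$, a tiny multiple of a Student $t$ variable with 100 degrees of freedom. The bias correlation is then as small as we like, and the linear correction of BCS is exactly right. Yet for suitable normal trial results, it removes more than 99% of the expected signaling cost.

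The reason is as follows. When trials strongly suggest safety, the single-ADR regulator rationally attributes alarming reports to an outlying bias. The cross-ADR regulator can rule that explanation out.

## 5. Numerical Illustration

Table 1 evaluates the bound $1-c^{k+1}\Lambda$ from Theorem 1.

**Table 1. Upper bound on the relative benefit in the normal bias model (%, rounded)**

| Loss | $\rho=0.1$ | $0.2$ | $0.3$ | $0.5$ | $0.7$ |
|---|---|---|---|---|---|
| $k=0,\ z=0$ | 0.5 | 2.0 | 4.6 | 13.4 | 28.6 |
| $k=1,\ z=0$ | 1.0 | 4.0 | 9.0 | 25.0 | 49.0 |
| $k=0,\ z=2$ | 1.0 | 4.0 | 9.0 | 25.0 | 48.8 |
| $k=1,\ z=2$ | 1.5 | 5.9 | 13.2 | 35.0 | 63.5 |

*Note.* The first two rows are exact suprema. They apply for every $z$ when $\pi$ is maximal at $0$.

In the running example, $k=0$, $z=1.51$ and $\rho=0.2$, so the bound is just under 3.2%.

For the smoothed lump-sum loss and a diffuse prior centered at zero, Corollary 1 shows that saving 10% requires $\rho>0.31$, and that halving the cost requires $\rho>0.70$. The savings of 1.5–2.3% reported by BCS equal this bound at $\rho\approx0.12$–$0.15$. That comparison is only indicative, since their figures condition on the observed reports while ours are expectations taken before reports arrive.

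## 6. Discussion and Conclusions

With normal biases and power losses, neither log-concave non-normal beliefs nor monitoring of the form (1) raises the maximum relative benefit above its value in the BCS model. A regulator who wants much larger percentage savings should look for common ADRs that raise the multiple correlation, or that detect rare and large reporting shocks.

Our analysis has limitations. The bounds concern relative savings, and the extreme instances for $z\neq0$ and in Theorem 3 use lopsided trial evidence, under which absolute costs can be small. Common ADRs inform only the observational bias, as in the main BCS model. Finally, (1) ties the timing of the two error costs together. Whether Theorem 1 holds when the two costs are discounted differently remains open.

## Appendix: Proofs

### A.1. Preliminaries

In this subsection $\pi$ is any positive log-concave function, integrable or not. Both $\pi$ and $|h|$ grow at most exponentially, so the Gaussian convolutions below are finite and smooth. Let $\phi_\tau$ be the $\mathcal N(0,\tau^2)$ density, and put

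$$g=h\pi,\qquad \Psi(x)=\int_0^x g,\qquad f_+=(T_{\rm II}\pi)*\phi_\tau,\qquad f_-=(T_{\rm I}\pi)*\phi_\tau .$$

Fubini's theorem gives

$$G_\tau(y)=(\Psi*\phi_\tau)(y)=\int_{-\infty}^y f_++\int_y^\infty f_- .$$

Thus $G_\tau'=g*\phi_\tau$ and $\partial_\tau G_\tau=\tau G_\tau''$.

The function

$$G_\tau'(y)/\phi_\tau(y)=\int g(\mu)\,e^{-\mu^2/(2\tau^2)}e^{y\mu/\tau^2}\,d\mu$$

has a positive derivative, because $\mu g(\mu)>0$ for $\mu\ne0$. It runs from $-\infty$ to $\infty$. So $G_\tau'$ has one zero $y_\tau$, where it turns from negative to positive, and $G_\tau''(y_\tau)>0$. This sign pattern and the implicit function theorem give

$$R(\tau)=\int\min(f_+,f_-),\qquad \frac{dy_\tau}{d\tau}=\tau v,\qquad R'(\tau)=\tau G_\tau''(y_\tau)=\tau\eta R(\tau)>0. \tag{3}$$

For $\pi(\mu)=e^{\lambda\mu}$, completing the square gives

$$G_\tau'(y)=e^{\lambda y+\lambda^2\tau^2/2}H_\tau(y+\lambda\tau^2),\qquad H_\tau=h*\phi_\tau . \tag{4}$$

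The optimal threshold is then $t_\tau-\lambda\tau^2$, where $t_\tau$ is the zero of $H_\tau$.

### A.2. Proof of Lemma 1

For a policy $N$, let $q(\theta)=\mathbb E\,w(N)$ when $Y_n=\theta+\sigma W_n/n$. Call the policy *monotone* if $q$ is nondecreasing. In that case $q(\theta)=\mathbb P(X<\theta)$ for almost every $\theta$, for some random $X\in[-\infty,\infty]$. Let $\mathcal X$ collect these distributions.

Running the policy on $Y_n-\Delta$ replaces $X$ by $X+\Delta$, so $\mathcal X$ is closed under translation. When $\theta=\mu+U+\tau Z$, the policy costs

$$\mathbb E\bigl[T_{\rm I}(\mu)q(\theta)+T_{\rm II}(\mu)(1-q(\theta))\bigr]=\mathbb E\,G_\tau(X-U).$$

This proves part 2. For part 1, it remains to show that monotone policies suffice when $U=0$. Any policy then costs $\mathbb E\,T_{\rm II}(\mu)-\int G_\tau'(\theta)q(\theta)\,d\theta$.

*Finitely many reviews.* Let them be $n_1<\dots<n_J$, with weights $w_j=w(n_j)$. Represent never signaling by a stage $J+1$ with $n_{J+1}=n_J$ and $w_{J+1}=0$. Put $S_j=n_j(Y_{n_j}-y_\tau)/\sigma^2$ and

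$$m_j(s)=\int G_\tau'(\theta)\exp\Bigl\{(\theta-y_\tau)s-\frac{n_j(\theta-y_\tau)^2}{2\sigma^2}\Bigr\}d\theta .$$

Each $m_j$ is increasing, since $G_\tau'(\theta)$ has the sign of $\theta-y_\tau$.

Let $\mathbb E_*$ denote expectation when $\theta=y_\tau$. At $s=S_j$, the exponential above is the likelihood ratio of the path up to $n_j$. Hence $m_j(S_j)$ is a martingale under $\mathbb E_*$, and the regulator maximizes $\mathbb E_*[w_i\,m_i(S_i)]$ over stopping stages $i$.

By optional stopping and independent increments, the advantage of continuing at stage $j$ from $S_j=s$ is

$$\sup_{i>j}\ \mathbb E_*\bigl[(w_i-w_j)\,m_i(s+S_i-S_j)\bigr],$$

where the supremum is over stopping rules based on the later increments. Since $w_i\le w_j$, this is nonincreasing in $s$. Backward induction therefore gives an optimal policy whose stopping sets are upper sets. Raising $\theta$ raises every $S_j$ and can only bring the signal forward, so this policy is monotone.

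*Continuous review.* Round any $N$ up to the grid $\{i2^{-\ell}:1\le i\le \ell2^\ell\}$, replacing it by $\infty$ if it exceeds $\ell$. The cost converges as $\ell\to\infty$ by dominated convergence. Each grid has a monotone optimal policy, so monotone policies achieve the same infimum. ∎

### A.3. Proof of Lemma 2

We have $\eta>0$ from A.1. Put $K=G_\tau''+vG_\tau'-\eta G_\tau$. The definitions of $\eta$ and $v$ give $K(y_\tau)=K'(y_\tau)=0$. Moreover,

$$K=\nu*\phi_\tau,\qquad \nu=\Psi''+v\Psi'-\eta\Psi ,$$

with derivatives taken in the sense of distributions.

On each open half-line, $|g|$ is log-concave and bounded near $0$. It is therefore locally Lipschitz and unimodal there, with at most exponential growth. So $\nu$ is a signed measure whose variation on $[-L,L]$ grows at most exponentially in $L$. Its only singular part is an atom $g(0+)-g(0-)\ge0$ at the origin.

*Step 1: the sign pattern of $\nu$.* For $\mu>0$, the density of $\nu$ is

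$$\Psi\cdot\Bigl[\Bigl(\frac{g'}{g}+v\Bigr)\frac g\Psi-\eta\Bigr],$$

where $g'$ is the right derivative. By log-concavity, $g'/g$ is nonincreasing. The positive function $g/\Psi$ is also nonincreasing, because

$$\frac{\Psi(\mu)}{g(\mu)}=\int_0^\mu\frac{g(\mu-t)}{g(\mu)}\,dt$$

and the integrand is nondecreasing in $\mu$.

Suppose the bracket is nonnegative at some $\mu>0$. Then $g'/g+v>0$ there, since $\eta>0$. It follows that the bracket is nonnegative on all of $(0,\mu)$. Reflection, which replaces $v$ by $-v$, gives the same conclusion for $\mu<0$. Hence there are $-\infty\le a_-\le0\le a_+\le\infty$ such that $\nu\ge0$ on $[a_-,a_+]$ and $\nu\le0$ elsewhere.

*Step 2: the sign of $K$.* Let $\bar\nu(d\mu)=\phi_\tau(y_\tau-\mu)\,\nu(d\mu)$, which has the same sign pattern. The equations $K(y_\tau)=K'(y_\tau)=0$ say that $\bar\nu$ integrates every affine function to zero. For any $x$, the value $K(x)$ is a positive multiple of $\int e^{t\mu}\,\bar\nu(d\mu)$, where $t=(x-y_\tau)/\tau^2$.

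If both endpoints are finite, let $\ell$ be the secant line of $e^{t\mu}$ through them, or the tangent line if they coincide. By convexity, $e^{t\mu}-\ell(\mu)$ is nonpositive on $[a_-,a_+]$ and nonnegative elsewhere. Therefore

$$\int e^{t\mu}\,d\bar\nu=\int\bigl(e^{t\mu}-\ell(\mu)\bigr)\,d\bar\nu\le0 .$$

If exactly one endpoint $a$ is finite, then $(\mu-a)\bar\nu$ has one sign and zero total mass. So $\bar\nu$ is concentrated at $a$, and it vanishes because its own total mass is zero. If neither endpoint is finite, $\bar\nu$ is nonnegative with zero mass and again vanishes. In every case $K\le0$. ∎

### A.4. Proof of Proposition 1

By (3) and Lemma 2,

$$\frac{\partial}{\partial\tau}\,\frac{G_\tau(y_\tau+x)}{R(\tau)}=\frac{\tau K(y_\tau+x)}{R(\tau)}\le0 .$$

The cases $x=\pm\infty$ follow by taking limits. Set $\Delta=y_{\sigma_b}-y_{c\sigma_b}$. By Lemma 1, every $X\in\mathcal X$ satisfies

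$$\tilde V_S\le\mathbb E\,G_{\sigma_b}(X+\Delta)\le\frac{R(\sigma_b)}{R(c\sigma_b)}\,\mathbb E\,G_{c\sigma_b}(X).$$

After subtracting $U$, the cross-ADR regulator faces the bias $c\sigma_bZ$. So the infimum of the last expectation over $\mathcal X$ is $V_S$. ∎

### A.5. Proof of Proposition 2

Let $\gamma$ be the infimum over $\lambda$. By (3), $\gamma<1$. For the inequality we may assume $\gamma>0$. Put $u=y_{\tau_0}$, and for $y\in\mathbb R$ define

$$D_+(\mu)=\Phi\Bigl(\frac{u-\mu}{\tau_0}\Bigr)-\gamma\,\Phi\Bigl(\frac{y-\mu}{\tau_1}\Bigr),\qquad D_-(\mu)=\Phi\Bigl(\frac{\mu-u}{\tau_0}\Bigr)-\gamma\,\Phi\Bigl(\frac{\mu-y}{\tau_1}\Bigr).$$

With $D=T_{\rm II}D_++T_{\rm I}D_-$, we have $\int D\pi=G_{\tau_0}(u)-\gamma G_{\tau_1}(y)$.

*Step 1: the sign pattern of $D$.* Write $p_0=(u-\mu)/\tau_0$ and $p_1=(y-\mu)/\tau_1$. The ratio $\Phi(p_0)/\Phi(p_1)$ tends to $1$ as $\mu\to-\infty$ and to $0$ as $\mu\to\infty$. Wherever it equals $\gamma$, we have $p_0<p_1$. Its logarithmic derivative there is

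$$-\frac{\phi(p_0)}{\tau_0\Phi(p_0)}+\frac{\phi(p_1)}{\tau_1\Phi(p_1)}<0,$$

since $\phi/\Phi$ is decreasing and $\tau_0<\tau_1$. So $D_+$ has exactly one zero $a_+(y)$, this zero is simple, and $D_+>0$ to its left. Symmetrically, $D_-$ has exactly one zero $a_-(y)$, this zero is simple, and $D_->0$ to its right.

Because $D_++D_-=1-\gamma>0$, we have $a_-<a_+$. Thus $D\ge0$ on the nondegenerate interval

$$J_y=[\min(a_-,0),\ \max(a_+,0)],$$

and $D\le0$ outside it.

*Step 2: choosing $y$.* Both zeros are continuous in $y$ by the implicit function theorem. Both are nonincreasing in $y$, since $D_+$ decreases and $D_-$ increases with $y$.

Let $\lambda(y)$ be the slope of the secant of $\log\pi$ over $J_y$. It is continuous, and it is nondecreasing because $\log\pi$ is concave. Hence $y+\tau_1^2\lambda(y)$ maps $\mathbb R$ onto $\mathbb R$. Choose $y$ so that this expression equals $t_{\tau_1}$, and put $\lambda=\lambda(y)$. By (4), $y$ is the optimal threshold for the prior $e^{\lambda\mu}$ at noise level $\tau_1$.

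*Step 3: comparison.* Let $Ce^{\lambda\mu}$ agree with $\pi$ at the endpoints of $J_y$. By log-concavity it lies below $\pi$ on $J_y$ and above $\pi$ elsewhere. Therefore

$$R(\tau_0)-\gamma R(\tau_1)\ \ge\ \int D\pi\ \ge\ C\int D\,e^{\lambda\mu}d\mu\ \ge\ C\bigl[R_\lambda(\tau_0)-\gamma R_\lambda(\tau_1)\bigr]\ \ge\ 0 .$$

*Step 4: sharpness.* Rescaling $\pi$ does not change the ratio. The $\mathcal N(\lambda s^2,s^2)$ density is proportional to $\exp\{\lambda\mu-\mu^2/(2s^2)\}$, which increases to $e^{\lambda\mu}$ as $s\to\infty$. By the first formula in (3) and monotone convergence, the corresponding ratio tends to $R_\lambda(\tau_0)/R_\lambda(\tau_1)$. ∎

### A.6. Proof of Theorem 1

*Part 1.* For a $\mu^k$-loss, $H_\tau(x)=\tau^kH_1(x/\tau)$ and $t_\tau=z\tau$. Equations (3) and (4) give

$$R_\lambda'(\tau)=H_1'(z)\,\tau^k\exp\{\lambda z\tau-\lambda^2\tau^2/2\}.$$

Using the threshold $0$ and dominated convergence shows that $R_\lambda(0+)=0$.

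If $\lambda\neq0$ and $\lambda z\ge0$, integration gives $R_\lambda(c\sigma_b)/R_\lambda(\sigma_b)=I(ca)/I(a)$ with $a=|\lambda|\sigma_b$. If $\lambda z\le0$, the exponential factor is nonincreasing in $\tau$, so the ratio is at least $c^{k+1}$. Since $c^{k+1}=\lim_{a\to0}I(ca)/I(a)$, the infimum over all $\lambda$ is $\Gamma(c)$. It equals $c^{k+1}$ when $z=0$. Part 1 now follows from (2) and Propositions 1 and 2.

*Part 2.* In the two-period model $Y_{n^O}$ is sufficient for the report path, so

$$V_S=R\Bigl(\sqrt{c^2\sigma_b^2+\sigma^2/n^O}\Bigr),\qquad \tilde V_S=R\Bigl(\sqrt{\sigma_b^2+\sigma^2/n^O}\Bigr). \tag{5}$$

Take approval losses $T_{\rm I}$ and $\varepsilon T_{\rm II}$, which satisfy Assumption 3 of BCS. Then $L_1=\mathbb E\,T_{\rm I}(\mu)\ge\tilde V_S$, and $L_0\to0$ as $\varepsilon\to0$. Letting $\varepsilon\to0$ and $n^O\to\infty$ gives $V_A/\tilde V_A\to R(c\sigma_b)/R(\sigma_b)$. The sharpness statement of Proposition 2 completes the argument.

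*Part 3.* The case $z=0$ was settled above. For $z\neq0$, put $a_0=|z|/(1+c)$. Completing the square gives

$$\frac{\phi(ct-|z|)}{\phi(t-|z|)}=\Lambda\,e^{(1-c^2)(t-a_0)^2/2}.$$

Consequently,

$$\frac{I(ca)}{I(a)}=c^{k+1}\Lambda\ \mathbb E_a\bigl[e^{(1-c^2)(t-a_0)^2/2}\bigr],$$

where $t$ has density proportional to $t^k\phi(t-|z|)$ on $(0,a)$. The expectation is at least $1$, which gives the lower bound.

At $a=a_0$, the variable $s=a_0-t$ has density proportional to $(a_0-s)^ke^{-ca_0s-s^2/2}$ on $(0,a_0)$. Dropping a nonincreasing factor from a density can only raise the mean of an increasing function. Doing so twice bounds the expectation by

$$\frac{\int_0^\infty e^{-ca_0s-c^2s^2/2}\,ds}{\int_0^\infty e^{-ca_0s-s^2/2}\,ds}\ \le\ \frac{\int_0^\infty e^{-c^2s^2/2}\,ds}{\int_0^\infty e^{-s^2/2}\,ds}=\frac1c .$$

This gives the upper bound. As $|z|\to\infty$, both integrals on the left are asymptotic to $1/(ca_0)$, which proves the limit.

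*Part 4.* Letting $a\to0$ in the definition of $\kappa$ gives $\kappa\ge k+1$. The inequality $I(ca)/I(a)\ge c^{k+1}\Lambda$ is an equality at $c=1$. Comparing derivatives there gives $aI'(a)/I(a)\le k+1+z^2/4$.

Integrating $I'(t)/I(t)\le\kappa/t$ gives $\Gamma(c)\ge c^\kappa$. For each fixed $a$, as $c\to1$,

$$1-\Gamma(c)\ \ge\ 1-\frac{I(ca)}{I(a)}\ \sim\ (1-c)\,\frac{aI'(a)}{I(a)} .$$

Together these give $1-\Gamma(c)\sim\kappa(1-c)\sim\kappa\rho^2/2$. ∎

### A.7. Proofs of the corollaries

*Corollary 1.* Since $\pi$ is log-concave and maximal at $0$, we have $\pi(cx)\ge\pi(x)$. Also $|h(cx)|\ge c^k|h(x)|$, where for the smoothed loss we take $k=1$ and use concavity. Substituting $\mu=cx$ gives $G_{c\sigma_b}(cy)\ge c^{k+1}G_{\sigma_b}(y)$. Hence $R(c\sigma_b)\ge c^{k+1}R(\sigma_b)$, and Proposition 1 and (2) give both bounds. For a $\mu^k$-loss, the flat prior $\lambda=0$ gives equality. Sharpness then follows as in Theorem 1, part 2, using $\pi=\mathcal N(0,s^2)$ with $s\to\infty$. ∎

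*Corollary 2.* Put $\psi(s)=\log R(\sqrt s)$. Proposition 1 and (5) give

$$\psi(s_1+t)-\psi(s_0+t)\le\psi(s_1)-\psi(s_0)\qquad\text{for all }0<s_0<s_1,\ t>0 .$$

So the smooth function $\psi$ is concave. The claim about $n^O$ follows from (5). ∎

### A.8. Proof of Theorem 2

Let $\alpha>0$ and $-\beta<0$ be the roots of $\xi^2+v\xi-\eta=0$, so that $\alpha\beta=\eta$. For fixed real $x$, variation of constants gives

$$G_\tau(x+t)=A_1e^{\alpha t}+A_2e^{-\beta t}+\int_0^t\frac{e^{\alpha(t-s)}-e^{-\beta(t-s)}}{\alpha+\beta}\,K(x+s)\,ds ,$$

where $A_1+A_2=G_\tau(x)$. Since $K\le0$, the integral is nonpositive for either sign of $t$. Thus

$$0\le G_\tau(x+t)\le A_1e^{\alpha t}+A_2e^{-\beta t}.$$

Letting $t\to\pm\infty$ shows that $A_1,A_2\ge0$.

Set $\Delta=(\beta-\alpha)r^2/2$, which does not depend on $x$. Then

$$\mathbb E\,G_\tau(x+\Delta-U)\le A_1e^{\alpha\Delta+\alpha^2r^2/2}+A_2e^{-\beta\Delta+\beta^2r^2/2}=e^{\eta r^2/2}\,G_\tau(x).$$

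The resulting inequality also holds trivially at $x=\pm\infty$. Lemma 1 gives $\tilde V_S\le e^{\eta r^2/2}V_S$.

By Proposition 2 and A.6, $R(c\tau)/R(\tau)\ge c^\kappa$ for every $c\in(0,1)$. Letting $c\to1$ and using (3) gives $\tau^2\eta\le\kappa$. The bound now follows from (2).

Finally, the normal bias model has $r^2/\tau^2=\rho^2/c^2$. A constant smaller than $\kappa$ would therefore contradict parts 2 and 4 of Theorem 1 as $\rho\to0$. ∎

### A.9. Proof of Theorem 3

Absorb the sampling variance $\sigma^2/n^O$ into $\tau^2$. Then

$$V_S=R(\tau),\qquad \tilde V_S=\int\min\bigl\{\mathbb E f_+(y-U),\ \mathbb E f_-(y-U)\bigr\}\,dy .$$

Both scale linearly with $\pi$, so we normalize $\pi(0)=1$.

*Part 1.* Put $\delta=\varepsilon/2$, and let $C$ denote finite positive constants that do not depend on $\pi$. Let $Q_+=\int T_{\rm II}\pi$ and $Q_-=\int T_{\rm I}\pi$. Let $q_\pm$ be the same integrals restricted to $|\mu|\le1$.

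The constant decisions give $\tilde V_S\le\min(Q_+,Q_-)$. A threshold $y\ge0$ misses each $\mu\in(0,1]$ with probability at least $\Phi(-1/\tau)$, and the case $y\le0$ is symmetric. Hence

$$V_S\ge\Phi(-1/\tau)\min(q_+,q_-).$$

It suffices to prove $\tilde V_S\le C\min(q_+,q_-)$.

Call the positive side *steep* if $\pi(1)<e^{-\delta}$, and define this for the negative side using $\pi(-1)$. Log-concavity gives two facts, each with a mirror image.

- If the positive side is steep, then $\pi\ge\pi(1)$ on $[0,1]$ and $\pi(\mu)\le\pi(1)e^{-\delta(\mu-1)}$ for $\mu\ge1$. So $Q_+\le Cq_+$.
- If it is not steep, then $q_+\ge1/C$, and $\pi(\mu)\le e^{\delta|\mu|}$ for all $\mu<0$.

If both sides are steep, the claim follows at once. If only one is steep, say the positive side, then $\pi\le e^\delta$ on $[0,1]$. So $q_+\le Cq_-$ and $\tilde V_S\le Cq_+\le C\min(q_+,q_-)$. If neither is steep, then $q_\pm\ge1/C$, and the threshold $0$ gives

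$$\tilde V_S\le\int|h(\mu)|\,e^{\delta|\mu|}\,\mathbb P\bigl(|U+\tau Z|\ge|\mu|\bigr)\,d\mu\le C,$$

because the probability is at most $Ce^{-2\delta|\mu|}$.

*Part 2.* After a reflection if necessary, $\mathbb E\,e^{\lambda U}=\infty$ for every $\lambda>0$. Fix $\lambda\in(0,1]$ and take $\pi_s(\mu)=\exp\{-\lambda\mu-\mu^2/(2s^2)\}$, which increases to $e^{-\lambda\mu}$ as $s\to\infty$. The threshold $0$ gives

$$V_S\le\int|h(\mu)|\,e^{|\mu|}\,\Phi(-|\mu|/\tau)\,d\mu<\infty,$$

uniformly in $s$ and $\lambda$.

For the limiting prior $e^{-\lambda\mu}$,

$$f_-(y)=e^{-\lambda y+\lambda^2\tau^2/2}\ \mathbb E\,T_{\rm I}(y-\lambda\tau^2+\tau Z)>0 .$$

Since $T_{\rm I}$ is nonincreasing, $f_-(y-u)\ge e^{\lambda u}f_-(y)$ for $u\ge0$. Hence $\mathbb E f_-(y-U)=\infty$ for every $y$. By monotone convergence,

$$\lim_{s\to\infty}\tilde V_S=\int\mathbb E f_+(y-U)\,dy=M_{\rm II}\int_0^\infty\mu^ke^{-\lambda\mu}\,d\mu .$$

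The right side diverges as $\lambda\to0$, so the infimum of $V_S/\tilde V_S$ over normal densities is zero. ∎
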